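# A SHORT PROOF OF MONOTONE REPRESENTATION ALIGNMENT UNDER NORMALIZED GRADIENT DESCENT WITH PERIODIC RESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When gradient descent improves a nonlinear representation is a basic question in the theory of neural networks. Anonymous (2026) proves that, with normalized features and a periodically reset head, feature-target alignment increases at every step of a finite horizon. We give a short proof of this result that uses neither covering numbers nor expansions of the iterates. One deterministic lemma, based on the convexity of a ball, serves both the population and the finite-sample setting. The finite-sample case then needs the concentration of only two fixed random vectors. The proof also lowers the sufficient sample size from order $\gamma^{-4}[D\log(1/\gamma)+\log(1/\delta)]$ to order $\gamma^{-2}\log(1/\delta)$, where $D$ is the number of parameters, $\gamma$ measures the initial alignment gradient, and $\delta$ is the failure probability.

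## 1 INTRODUCTION

A neural network changes its features during training, and one can assess the change by how well the induced kernel agrees with the target. Anonymous (2026), which we call the source paper, studies such a measure, the feature-target alignment $Q$. It shows that $Q$ increases monotonically under a variant of gradient descent that normalizes the features and repeatedly sets the linear head to zero. Its Theorem 3.7 treats the population loss, and its main finite-sample result, Theorem 3.12, treats the empirical loss.

The finite-sample proof takes six lemmas, and its length has two causes. Because the iterates depend on the data, three families of empirical averages are controlled over a whole parameter region by an $\varepsilon$-net. The head, the feature parameter and $Q$ are then expanded in turn, with each remainder carried into the next expansion.

Both steps can be avoided. The trajectory stays in one small ball that is chosen before the data are drawn, so it suffices to control the empirical averages at its center and their oscillation over the ball. Inside the ball, every update and every gradient of $Q$ is a positive multiple of a vector close to $\nabla Q(\theta_0)$. Two such vectors form an acute angle, and so $Q$ increases.

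### 1.1 Related Work

**Target alignment and resets.** Kernel-target alignment was introduced by Cristianini et al. (2001) and developed by Cortes et al. (2012). Atanasov et al. (2022) establish its early growth in linear networks. Reinitializing the last layers has been used in transfer learning (Li et al., 2020) and reinforcement learning (Nikishin et al., 2022). The closest work is the source paper, which contains the only earlier proof of these theorems that we know. The model, algorithm and assumptions below come from it. So do three ingredients that we rederive: the leading direction of the update, the confinement of the iterates to a ball, and the oscillation bound for the normalizer.

**Local control of empirical averages.** Dominating the variation of a random function on a small ball by a single envelope goes back to Wald (1949) and Huber (1967). Concentration at initialization followed by a perturbation bound is also familiar for wide networks (Du et al., 2019). Foster et al. (2018) study the harder problem of dimension-free convergence of gradients over an entire parameter class. The one probabilistic result we import is a standard bound for the mean of i.i.d. vectors in a Hilbert space, in the form given by Maurer & Pontil (2021). The source paper uses a bound of the same kind at each point of its net.

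**Inexact gradient methods.** Deducing progress from an acute angle between the update and the gradient is the pseudogradient principle of Polyak & Tsypkin (1973). We handle points of nondifferentiability by translating a segment and applying Fubini's theorem, a standard device in nonsmooth analysis (Clarke, 1983).

### 1.2 Our contributions

**One deterministic argument for both settings.** We keep the residual inside the averages that define the gradients. The head is then exactly a multiple of an average of points in a fixed ball. Convexity replaces the three expansions (Lemma A.1), and the population theorem follows by continuity.

**A finite-sample proof without a net.** Two applications of one concentration inequality verify the hypothesis of this lemma. The resulting sample size has no explicit dependence on the number of parameters and no dependence on the horizon.

## 2 PRELIMINARIES

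**Notations.** The feature space $\mathcal H$ is $\mathbb R^p$ or $\ell^2$. We write $\|\cdot\|$ for the Hilbert norm of a vector, the Hilbert–Schmidt norm of an operator, and the Hilbert direct-sum norm of a tuple. Adjoints are denoted by $^\top$.

The data satisfy $x\sim\rho_X$ and $y=f^*(x)+\epsilon$, with $f^*\in L^2(\rho_X)$ and $\mathbb E[\epsilon\mid x]=0$. Each $\theta\in\Theta\subseteq\mathbb R^D$ specifies a nonzero feature map $\Phi_\theta\in L^2(\rho_X;\mathcal H)$ with covariance $\Sigma_\theta=\mathbb E[\Phi_\theta\Phi_\theta^\top]$. For independent $z,z'\sim\rho_X$, put

$$\kappa_\theta(z,z')=\langle\Phi_\theta(z),\Phi_\theta(z')\rangle,\qquad h_\theta=\mathbb E\kappa_\theta^2=\|\Sigma_\theta\|^2,\qquad \bar\Phi_\theta=h_\theta^{-1/4}\Phi_\theta .$$

### 2.1 Feature-Target Alignment

Let $\bar P_\theta:L^2(\rho_X)\to\mathcal H$ be the operator $e\mapsto\mathbb E[e\,\bar\Phi_\theta]$. Since $\|\bar P_\theta\bar P_\theta^\top\|=1$, we have $\|\bar P_\theta\|_{\rm op}\le1$.

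**Definition 2.1 (Anonymous, 2026).** The feature-target alignment is

$$Q(\theta)=\frac{\|\mathbb E[f^*\Phi_\theta]\|^2}{\|\Sigma_\theta\|}=\|u_\theta\|^2,\qquad\text{where } u_\theta=\bar P_\theta f^* .$$

## 3 MONOTONE ALIGNMENT UNDER PERIODIC RESETS

### 3.1 Learning Algorithm

Training consists of $K$ blocks of $T$ steps, so there are $N=KT$ steps in total. It starts from a fixed $\theta_0$ and the head $\beta_0=0$. Given a loss $\mathcal L$, step $t$ computes

$$\beta_t^+=\beta_t-\eta_1\nabla_\beta\mathcal L(\theta_t,\beta_t),\qquad \theta_{t+1}=\theta_t-\eta_2\nabla_\theta\mathcal L(\theta_t,\beta_t^+).\tag{1}$$

The next head is $\beta_{t+1}=0$ if $T$ divides $t+1$, and $\beta_{t+1}=\beta_t^+$ otherwise.

### 3.2 Population-Level Analysis

Here $\mathcal L(\theta,\beta)=\mathbb E(f^*-\langle\bar\Phi_\theta,\beta\rangle)^2$. The next two conditions are contained in Assumptions 3.1 and 3.5 and Remark 3.2 of the source paper.

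**Assumption 3.1 (Differentiability).** The $L^2$-valued maps $\theta\mapsto\Phi_\theta$ and $\theta\mapsto\bar\Phi_\theta$ are Fréchet differentiable on a set $\Theta_{\rm d}$ of full measure that contains the iterates. Their Jacobians are denoted by $J_\theta(x)$ and $G_\theta(x)$, both maps $\mathbb R^D\to\mathcal H$. The samplewise derivatives used below exist.

**Assumption 3.2 (Local regularity).** The point $\theta_0$ lies in a bounded convex open set $U\subseteq\Theta$ on which $\theta\mapsto\bar P_\theta$ is Lipschitz in operator norm. On $U_{\rm d}=U\cap\Theta_{\rm d}$, the map $\theta\mapsto G_\theta$ is Hölder continuous in $L^2$.

For $\theta\in U_{\rm d}$, define

$$B_\theta=\mathbb E[f^*G_\theta],\qquad a(\theta)=B_\theta^\top u_\theta=\tfrac12\nabla Q(\theta).$$

Set $a_0=\|a(\theta_0)\|$ and $\gamma=\min\{1,a_0/2\}$.

**Theorem 3.3 (Population improvement).** *Let Assumptions 3.1 and 3.2 hold, let $a_0>0$, and fix $K$ and $T$. For all sufficiently small $\eta_1,\eta_2>0$,*

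$$Q(\theta_{t+1})-Q(\theta_t)\ge3\eta_1\eta_2a_0^2>0,\qquad t=0,\dots,N-1.\tag{2}$$

This gives Theorem 3.7 of the source paper, including its statement about several blocks.

### 3.3 Sample-Level Analysis

Let $\mathbb E_n$ denote the average over $n$ i.i.d. labeled points $(x_i,y_i)$. Let $\mathbb E_m$ denote the average over an independent sample of $m$ i.i.d. pairs $(z_i,z_i')\sim\rho_X\otimes\rho_X$. The algorithm now uses

$$\widehat h_\theta=\mathbb E_m\kappa_\theta^2,\qquad \mathcal L(\theta,\beta)=\mathbb E_n\big(y-\langle\widehat h_\theta^{-1/4}\Phi_\theta(x),\beta\rangle\big)^2,$$

and the gradient in (1) also passes through $\widehat h_\theta$. The remaining conditions are Assumptions 3.8, 3.10 and 3.11 of the source paper.

**Assumption 3.4 (Bounds and oscillation).** There are $R,M,L<\infty$, $r>0$ and $\alpha\in(0,1]$ such that, for $v\in U_{\rm d}$ and $\tau\in(0,1]$,

$$\|\Phi_v(x)\|\le R,\qquad\|J_v(x)\|\le M,\qquad h_v\ge r^4,\qquad\|\Omega_{v,\tau}\|_{L^2}\le L\tau^\alpha,$$

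where

$$\Omega_{v,\tau}(x)=\sup_{w\in U_{\rm d},\ \|w-v\|\le\tau}\big\|\big(\Phi_w(x),J_w(x)\big)-\big(\Phi_v(x),J_v(x)\big)\big\|.$$

As in the original proof, the two pointwise bounds are understood to hold outside one null set of inputs.

**Assumption 3.5 (Target and noise).** Almost surely $|f^*(x)|\le R_1$. The noise is centered, independent of $x$, and satisfies $\|\epsilon\|_{\psi_2}\le K_\epsilon$.

**Theorem 3.6 (Finite-sample improvement).** *Let Assumptions 3.1, 3.2, 3.4 and 3.5 hold, and let $a_0>0$. There is a constant $C\ge2$, depending only on $R,M,L,r,R_1,K_\epsilon$, with the following property. If $\delta\in(0,1)$ and*

$$m,n\ge C\gamma^{-2}\log(2/\delta),\tag{3}$$

*then with probability at least $1-\delta$, inequality (2) holds for the sample iterates, simultaneously for all $K,T$ and all step sizes*

$$0<\eta_1,\eta_2\le\eta_*:=\frac{\min\{(\gamma/C)^{1/\alpha},\ \operatorname{dist}(\theta_0,\mathbb R^D\setminus U)\}}{CN}.\tag{4}$$

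**Remark 3.7 (Recovering the original theorem).** Theorem 3.12 of the source paper asserts strict improvement for $K=1$ when

$$m,n\ge C\gamma^{-4}\big[D\log(C\gamma^{-2/\alpha})+\log(C/\delta)\big],$$

with $C$ and $\eta_*$ independent of $m,n,\delta$. Since $\gamma\le1$ and $C\ge2$, this condition implies (3), so Theorem 3.6 contains that result. The version with fresh samples in each block follows by applying the case $K=1$ conditionally on the earlier blocks. The order of the step size in $\gamma$ is no worse, because condition (60) of the source paper already forces $\eta_*\le\gamma^{1/\alpha}$.

**Remark 3.8 (Scope).** Like the original theorem, Theorem 3.6 concerns small steps and a trajectory close to $\theta_0$. For a particular architecture, the regularity constants, and hence $C$, may grow with $D$. The separate one-step and full-matrix theorems of the source paper are not treated here.

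## 4 CONCLUSION

Monotone alignment under periodic resets follows from a local fact: near $(\theta_0,0)$, the feature updates and the gradients of $Q$ lie in one narrow cone. Establishing this from data requires only two empirical means, which shortens the proof and reduces the sample size. It remains to understand how many samples are needed when the same data are reused along a trajectory that travels far from initialization.

## A PROOFS

### A.1 Proof of Theorem 3.3

We begin with a lemma that applies to both losses. Each has the form $\mathcal L(v,\beta)=\mathbb A(y-\langle\phi_v,\beta\rangle)^2$ for an average $\mathbb A$. In the population case, $\mathbb A=\mathbb E$, $y=f^*(x)$ and $\phi_v=\bar\Phi_v$. In the sample case, $\mathbb A=\mathbb E_n$ and $\phi_v=\widehat h_v^{-1/4}\Phi_v$. Define

$$W(v,\beta)=\big(u(v,\beta),B(v,\beta)\big):=\mathbb A\big[(y-\langle\phi_v,\beta\rangle)\,(\phi_v,\partial_v\phi_v)\big].$$

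The updates (1) are then exactly

$$\beta_t^+=\beta_t+2\eta_1u(\theta_t,\beta_t),\qquad\theta_{t+1}=\theta_t+2\eta_2B(\theta_t,\beta_t^+)^\top\beta_t^+.\tag{5}$$

In both cases, $W_v=(u_v,B_v)$ denotes the population pair that determines $\nabla Q(v)$.

**Lemma A.1 (Deterministic improvement).** *Let Assumptions 3.1 and 3.2 hold, with $a_0>0$. Take $S\ge1+\|W_{\theta_0}\|$ and $\lambda=\gamma/(4S)$. Let $V\subseteq U$ be an open ball with center $\theta_0$ and radius $\tau\le1$, and suppose that*

$$\|W_v-W_{\theta_0}\|\le\lambda,\qquad\|W(v,\beta)-W_{\theta_0}\|\le\lambda\qquad\text{for all }v\in V\cap\Theta_{\rm d},\ \|\beta\|\le\tau.\tag{6}$$

*Then (2) holds whenever $0<\eta_1,\eta_2\le\tau/(4SN)$.*

*Proof.* Let $\mathcal U$ and $\mathcal B$ be the closed balls of radius $\lambda$ about $u_{\theta_0}$ and $B_{\theta_0}$. Their elements have norm at most $S$. Hence, for $u\in\mathcal U$ and $B\in\mathcal B$,

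$$\|B^\top u-a(\theta_0)\|\le\|B-B_{\theta_0}\|\,\|u\|+\|B_{\theta_0}\|\,\|u-u_{\theta_0}\|\le2S\lambda\le a_0/4.\tag{7}$$

**The iterates stay in the ball.** We claim that $\|\beta_t\|$ and $\|\theta_t-\theta_0\|$ are at most $t\tau/(2N)$ for $t\le N$. This is clear for $t=0$. If it holds at some $t<N$, then by (5) and (6) the head moves by at most $2\eta_1S\le\tau/(2N)$. In particular $\|\beta_t^+\|\le\tau\le1$, so $\theta$ moves by at most $2\eta_2S\le\tau/(2N)$. A reset can only shorten the head, and the claim follows. Thus (6) applies at every step.

**Each step is an ascent direction throughout the ball.** Fix $t<N$. The head $\beta_t^+$ is $2\eta_1$ times a sum of $k\ge1$ elements of $\mathcal U$, one for each step so far in the current block. Since $\mathcal U$ is convex, $\beta_t^+=2k\eta_1u$ for some $u\in\mathcal U$. Therefore

$$\Delta:=\theta_{t+1}-\theta_t=4k\eta_1\eta_2\,B^\top u\qquad\text{for some }B\in\mathcal B.$$

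For $v\in V\cap\Theta_{\rm d}$ we have $\nabla Q(v)=2B_v^\top u_v$. By (6) and (7), both $B^\top u$ and $B_v^\top u_v$ lie within $a_0/4$ of $a(\theta_0)$, a vector of length $a_0$. Consequently,

$$\langle\nabla Q(v),\Delta\rangle\ge8k\eta_1\eta_2\Big(1-\frac14-\frac14-\frac1{16}\Big)a_0^2\ge3\eta_1\eta_2a_0^2.\tag{8}$$

**Integration.** The function $Q$ is Lipschitz on $V$, since $u_v$ is bounded and Lipschitz there. By Fubini's theorem, for almost every $b\in\mathbb R^D$ with $\|b\|<\tau/2$, the point $\theta_t+b+s\Delta$ belongs to $V\cap\Theta_{\rm d}$ for almost every $s\in[0,1]$. For such $b$, integrating (8) over $s$ gives $Q(\theta_{t+1}+b)-Q(\theta_t+b)\ge3\eta_1\eta_2a_0^2$. Let $b\to0$. □

*Proof of Theorem 3.3.* For the population loss,

$$W(v,\beta)=\big(\bar P_ve,\ \mathbb E[eG_v]\big),\qquad e=f^*-\bar P_v^\top\beta,\qquad\|e-f^*\|_{L^2}\le\|\beta\|.$$

Assumption 3.2 and Cauchy–Schwarz show that $W(v,\beta)\to W_{\theta_0}$ as $\beta\to0$ and $v\to\theta_0$ within $U_{\rm d}$. Since $W_v=W(v,0)$, condition (6) holds for small $\tau$, and Lemma A.1 applies. □

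### A.2 Proof of Theorem 3.6

We use the following standard inequality, where $\|Y\|_{\psi_1}=\sup_{q\ge1}\|Y\|_{L^q}/q$ for a real random variable $Y$.

**Fact A.2 (Maurer & Pontil, 2021, Proposition 4.2(ii)).** *Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $\big\|\|Y_1\|\big\|_{\psi_1}\le A$. If $n\ge\log(1/\delta)\ge\log2$, then with probability at least $1-\delta$,*

$$\Big\|\frac1n\sum_{i=1}^nY_i-\mathbb EY_1\Big\|\le8eA\sqrt{\frac{2\log(1/\delta)}n}.$$

*Proof of Theorem 3.6.* We verify (6). All constants, including those implicit in $\lesssim$, depend only on $R,M,L,r,R_1,K_\epsilon$. For $\xi\in(0,1]$, to be chosen at the end, set

$$\tau=\min\{\xi^{1/\alpha},\operatorname{dist}(\theta_0,\mathbb R^D\setminus U)\},\qquad\Omega=\Omega_{\theta_0,\tau}.$$

Then $\tau\le\xi$, $\Omega\le2(R+M)$ almost surely, and $\|\Omega\|_{L^2}\le L\xi$. Let $V$ be the open ball of radius $\tau$ about $\theta_0$. Throughout, $v$ ranges over $V\cap\Theta_{\rm d}$.

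**Two envelopes.** Define

$$X_v=y\,\big(\Phi_v(x),J_v(x)\big),\qquad Z_v=\big(\kappa_v^2,\nabla_v\kappa_v^2\big),$$

where $\nabla_v\kappa_v^2=2\kappa_v\,[J_v(z)^\top\Phi_v(z')+J_v(z')^\top\Phi_v(z)]$. Each term of $Z_v$ is a product of four factors $\Phi_v$ or $J_v$. Every factor has norm at most $R+M$ and differs from its value at $\theta_0$ by at most $\Omega(z)$ or $\Omega(z')$. Changing one factor at a time gives

$$\|X_v-X_{\theta_0}\|\le\omega_X:=|y|\,\Omega(x),\qquad\|Z_v-Z_{\theta_0}\|\lesssim\omega_Z:=\Omega(z)+\Omega(z').\tag{9}$$

Assumption 3.5 gives $\|y\|_{\psi_1}\lesssim1$, so $\mathbb E\omega_X+\mathbb E\omega_Z\lesssim\xi$ by Cauchy–Schwarz.

**Concentration at the center.** The two random vectors $(X_{\theta_0},\omega_X)$ and $(Z_{\theta_0},\omega_Z)$ have norms $\lesssim|y|$ and $\lesssim1$, respectively. Apply Fact A.2 to each, with failure probability $\delta/2$. For a suitable constant $c_1\ge1$ and

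$$m,n\ge c_1\xi^{-2}\log(2/\delta),\tag{10}$$

both empirical means lie within $\xi$ of their expectations with probability at least $1-\delta$. The rest of the proof takes place on this event, which does not involve $K$, $T$ or the step sizes.

Put $\mu_v=(\mathbb EX_v,\mathbb EZ_v)$ and $\widehat\mu_v=(\mathbb E_nX_v,\mathbb E_mZ_v)$. By (9), for all $v$ at once,

$$\begin{aligned}\|\mu_v-\mu_{\theta_0}\|&\lesssim\mathbb E\omega_X+\mathbb E\omega_Z\lesssim\xi,\\ \|\widehat\mu_v-\mu_{\theta_0}\|&\lesssim\|\widehat\mu_{\theta_0}-\mu_{\theta_0}\|+\mathbb E_n\omega_X+\mathbb E_m\omega_Z\lesssim\xi.\end{aligned}\tag{11}$$

**Normalization.** By definition, $\mathbb E_mZ_v=(\widehat h_v,\nabla\widehat h_v)$. Also $\mathbb EZ_v=(h_v,\nabla h_v)$ by the chain rule, because $h_v$ is a bounded quartic form in $\Phi_v\in L^2$. As $h_{\theta_0}\ge r^4$, (11) gives $\widehat h_v\ge r^4/2$ once $\xi$ is below a constant. In particular, the sample loss is well defined. Let

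$$F(\varphi,J,h,q)=h^{-1/4}\Big(\varphi,\ J-\frac{\varphi q^\top}{4h}\Big).$$

The product rule reads

$$(\bar\Phi_v,G_v)=F(\Phi_v,J_v,h_v,\nabla h_v),\qquad(\phi_v,\partial_v\phi_v)=F(\Phi_v,J_v,\widehat h_v,\nabla\widehat h_v).\tag{12}$$

Multiply by $y$ and average. Since $F$ is linear in $(\varphi,J)$ and $\mathbb E[y\mid x]=f^*(x)$, we obtain

$$W_v=F(\mu_v),\qquad W(v,0)=F(\widehat\mu_v).$$

Every argument of $F$ above has norm $\lesssim1$ and satisfies $h\ge r^4/2$. On such a set, $F$ is bounded and Lipschitz with constants $\lesssim1$: it is built from products of bounded Lipschitz factors, and $\|\varphi q^\top\|=\|\varphi\|\|q\|$ in every dimension. Hence $1+\|W_{\theta_0}\|\le S$ for a constant $S$, and (11) and (12) yield

$$\|W_v-W_{\theta_0}\|\lesssim\xi,\qquad\|W(v,0)-W_{\theta_0}\|\lesssim\xi,$$

$$\|W(v,\beta)-W(v,0)\|=\big\|\mathbb E_n[\langle\phi_v,\beta\rangle(\phi_v,\partial_v\phi_v)]\big\|\lesssim\|\beta\|\le\xi\qquad\text{for }\|\beta\|\le\tau.$$

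Thus (6) holds with $\xi=c_2\gamma$ for a sufficiently small constant $c_2\in(0,1]$. Take $C=\max\{c_1c_2^{-2},4S\}$. Then (3) implies (10), and (4) implies $\eta_1,\eta_2\le\tau/(4SN)$. Lemma A.1 gives (2). □
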